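# Sharp Complexity Exponents for Stochastic Nonconvex Min-Max Training over a Fixed Number of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution-agnostic meta-learning minimizes the largest of $m$ post-adaptation losses. For nonconvex losses, Collins, Mokhtari and Shakkottai proposed seeking an $(\epsilon,\delta)$-stationary point. We determine the stochastic oracle complexity of this goal, up to a subpolynomial factor, for every fixed $m\ge2$ and all small $\epsilon,\delta$. For unconstrained problems of arbitrary dimension, with bounded initial gap, bounded variance and mean-square smooth gradients, it is

$$\frac1{\delta^2}+\frac1{\epsilon^3}\Big(\frac{\epsilon}{\bar\delta}\Big)^{2(m-3)_+/(m+1)},$$

where $\bar\delta$ is $\delta$ clipped to $[\epsilon^2,\epsilon]$. For Moreau-envelope stationarity, the optimal exponent of $1/\epsilon$ is therefore $\max\{4,\,5-8/(m+1)\}$. This improves the known exponent 5 for each fixed $m$, and shows that no smaller exponent holds for all $m$. Without mean-square smoothness, the exponent is $\max\{4,\,5-4/(m+1)\}$. The upper bounds apply to min-max MAML with any fixed inner step size. The lower bounds hold for all randomized algorithms over these oracle classes.

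## 1 Introduction

Model-Agnostic Meta-Learning (MAML) [Finn et al., 2017] trains an initialization that performs well after one gradient step on a task. Collins et al. [2020] replace its average over tasks by a maximum:

$$\min_{w\in\mathbb R^d}\max_{p\in\Delta_m}\Big\{\phi(w,p):=\sum_{i=1}^m p_iF_i(w)\Big\},\qquad F_i(w):=\mathbb E_\theta\, f_i\big(w-\alpha\nabla\hat f_i(w,\theta)\big).\tag{1}$$

Here $\Delta_m$ is the probability simplex, $f_i$ is the loss of task $i$, and $\hat f_i(\cdot,\theta)$ is its value on a sample. They call $(w,p)$ an *$(\epsilon,\delta)$-stationary point* if

$$\|\nabla_w\phi(w,p)\|\le\epsilon\qquad\text{and}\qquad\max_iF_i(w)-\phi(w,p)\le\delta.\tag{2}$$

Their algorithm, DA-MAML, meets an averaged version of (2) with $O(\max\{\epsilon^{-5},\delta^{-5}\})$ samples. Three issues remain.

1. **The cost of robustness.** With variance reduction, one task needs $\Theta(\epsilon^{-3})$ samples. Their analysis does not say how much of the additional cost is necessary.
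2. **The $\epsilon^{-5}$ rate.** The case $\delta=\epsilon^2$ corresponds to the usual notion of near-stationarity for $\max_iF_i$. The best rate we know in the literature is $\epsilon^{-5}$, even for two tasks.
3. **The role of $m$.** In the published bounds, the number of tasks appears as a prefactor and never affects the exponents.

This leads to the following question.

*How many samples does worst-case training over $m$ nonconvex tasks require?*

**Contributions.** We answer the question for every fixed $m\ge2$, up to subpolynomial factors, under the standard oracle assumptions stated in Section 5. Define

$$\kappa_m:=\frac{2(m-3)_+}{m+1},\qquad\bar\delta:=\min\{\epsilon,\max\{\delta,\epsilon^2\}\},\qquad\mathcal N_m(\epsilon,\delta):=\delta^{-2}+\epsilon^{-3}(\epsilon/\bar\delta)^{\kappa_m}.\tag{3}$$

- Under bounded variance and mean-square smoothness, we give an algorithm that satisfies (2) with $\mathcal N_m(\epsilon,\delta)$ oracle calls, up to a subpolynomial factor (Theorem 1). It searches recursively over guesses of the differences between task losses, and measures those differences accurately only at the end.
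- We prove that every randomized algorithm needs $\Omega(\mathcal N_m(\epsilon,\delta))$ calls on this class (Theorem 2). Thus two or three tasks cost essentially one single-task optimization plus one measurement of the losses. From four tasks on, the exponent $\kappa_m$ increases with every added task.
- We obtain the optimal exponent for Moreau-envelope stationarity, both with and without mean-square smoothness (Theorem 3 and Corollary 1).

The optimal exponents of $1/\epsilon$ in several cases are as follows.

| Target and oracle | $m=2,3$ | $m=4$ | $m=7$ | $m=15$ | $m\to\infty$ |
|---|---|---|---|---|---|
| $\delta=\epsilon$, mean-square smooth | 3 | 3 | 3 | 3 | 3 |
| $\delta=\epsilon^{3/2}$, mean-square smooth | 3 | 3.2 | 3.5 | 3.75 | 4 |
| $\delta=\epsilon^2$, mean-square smooth | 4 | 4 | 4 | 4.5 | 5 |
| $\delta=\epsilon^2$, bounded variance only | 4 | 4.2 | 4.5 | 4.75 | 5 |

## 2 Related Work

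Fallah et al. [2020] analyze average-case MAML with nonconvex losses. Collins et al. [2020] introduce (1), and their analysis builds on Qian et al. [2019]. For convex losses, the optimal rate for minimizing a maximum of $m$ expectations is known, and its exponent does not depend on $m$ [Soma et al., 2022].

The closest upper bounds are the variance-reduced prox-linear methods of Zhang and Xiao [2022] and Tran-Dinh et al. [2020]. They treat a convex function of a smooth expected mapping, which includes (1). In our normalization, they use $O(\epsilon^{-5})$ function samples and $O(\epsilon^{-3})$ Jacobian samples. Chen et al. [2025] also obtain $\epsilon^{-5}$ rates for nonsmooth compositional problems.

For general nonconvex-concave problems with bounded variance, Rafique et al. [2022] obtain $\tilde O(\epsilon^{-6})$. Wu et al. [2026] prove a matching lower bound for zero-respecting algorithms, and Song and Xu [2026] give lower bounds that allow variance reduction. Those lower bounds concern general concave dual problems. Our upper bounds show that a linear dual problem over a fixed simplex has a smaller exponent than 6.

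We use several known tools. Estimating gradient differences with shared samples is the basis of SPIDER [Fang et al., 2018]. Zhang and Xiao [2022] use first-order corrections to value estimates. Our basic step is the linearized minimax step of Madsen [1975], and we organize its gradient estimates in dyadic blocks as in Chan et al. [2011]. The final refinement is an inexact form of the minimax gradient method in Nesterov [2004, Section 2.3].

Our lower bound uses the randomly rotated chains of Carmon et al. [2020] and the Bernoulli masking of Arjevani et al. [2023], who proved the single-task $\epsilon^{-3}$ bound. The main additions here are the recursive search over loss differences and a chain whose links are unlocked by those differences.

## 3 Problem Formulation

Write $F=(F_1,\dots,F_m)$ and $\Phi=\max_iF_i$. Let $\nabla F$ be the matrix with rows $\nabla F_i^\top$.

An *oracle call* specifies a task $i$ and at most $J$ points, where $J\ge2$ is fixed. The oracle draws a fresh sample $\xi$. At each specified point $w$ it returns estimates $\hat F_i(w,\xi)$ and $\hat G_i(w,\xi)$ of the loss and its gradient. Our algorithms use at most two points per call. For MAML, $\xi=(\theta,\theta')$ is a pair of independent data samples, and

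$$\hat F_i(w,\xi)=\hat f_i\big(w-\alpha\nabla\hat f_i(w,\theta),\theta'\big),\qquad\hat G_i=\nabla_w\hat F_i.\tag{4}$$

The *complexity* of a class of problems is the least number of calls with which, in every dimension, some algorithm meets the target on every instance with probability at least $2/3$.

For an offset $c\in\mathbb R^m$, define

$$\Phi_c(w):=\max_i\{F_i(w)+c_i\},\qquad|c|_*:=\max_{i<m}|c_i-c_m|.$$

Suppose an algorithm guesses that $F(w)=y$ and then follows the changes in $F$ accurately. It is then optimizing $\Phi_c$ for the unknown offset $c=y-F(w)$. Adding a constant to every loss does not affect (2), so only the seminorm $|c|_*$ matters. There are $m-1$ numbers to guess.

Throughout, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$ and $J$.

## 4 Algorithm

We describe the method for $\epsilon^2\le\delta\le\epsilon\le1/2$. Other values of $\delta$ reduce to this range.

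The following heuristic explains the parameters. Descent may travel a distance of $1/\epsilon$, and measurements of the losses become stale over each unit of distance. Measuring them to accuracy $B\delta$ costs $(B\delta)^{-2}$ calls and leaves $B^{m-1}$ possible offsets. Trying one offset costs about $(\delta/\epsilon^2)^2$ calls. Balancing the two costs gives the second term of (3) when $m\ge3$.

The difficulty is that a wrong guess may make progress for a while, and a right guess drifts as $w$ moves. We handle both by searching at several scales. Set

$$r=\max\{m-1,2\},\quad b=16^{\lceil\sqrt{\log_2(1/\epsilon)}\rceil},\quad n=2b^{(r+2)/4},\quad B=(\epsilon/\delta)^{4/(r+2)},\quad K=\lceil\log_bB\rceil,$$

$$h=\frac{\epsilon}{32b},\quad S=\Big\lceil\frac{96b^2\delta}{\epsilon^2}\Big\rceil,\quad s_k=\frac{b^k\delta}{8},\quad D_k=n^kSh,\quad P_k=\frac{\epsilon D_k}{2^{k+2}},\quad\gamma_k=\frac{s_{k-1}}{16D_k}.$$

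At level $k$, these have the following roles:

- $s_k$ is the tolerated error of the guess.
- $D_k$ bounds the distance travelled.
- $P_k$ is the promised decrease.
- $\gamma_k$ is the accuracy of the input Jacobian.

For $k\ge1$, let $\mathcal O_k$ be the set of $o\in\mathbb R^m$ with $o_m=0$ and $o_i/s_{k-1}\in\{-b,\dots,b\}$ for $i<m$. Estimating a quantity "to accuracy $a$" means estimating it from fresh samples with error at most $a$ for each task. Lemma 2 gives the estimators.

**Algorithm 1: $\mathrm{Search}_k(w,y,G)$.** The input is a point $w$, a guess $y$ of $F(w)$, and an estimate $G$ of $\nabla F(w)$. The procedure either *advances* to a new point or *stops*.

*Level $k=0$.* Set $(w_0,y_0,G_0)=(w,y,G)$ and $\ell=\lfloor\log_2S\rfloor+1$. For $t=0,\dots,S-1$:

1. If $t\ge1$, let $t'$ be $t$ minus the largest power of two dividing $t$. Set $G_t$ to $G_{t'}$ plus an estimate of $\nabla F(w_t)-\nabla F(w_{t'})$ to accuracy $h/(4\ell)$.
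2. Compute a saddle point $(u_t,p_t)$ and the value $V_t$ of $\min_{\|u\|\le h}\max_{p\in\Delta_m}\langle p,y_t+G_tu\rangle$.
3. If $V_t\ge\max_i y_{t,i}-h\epsilon/2$, store $(w_t,p_t)$ and **stop**. Otherwise set $w_{t+1}=w_t+u_t$ and $y_{t+1}=y_t+G_tu_t$.

If the loop ends, **advance** to $w_S$.

*Level $k\ge1$.* Set $v=w$. For each $o\in\mathcal O_k$ in turn:

1. Let $E$ be $G(v-w)$ plus an estimate of $F(v)-F(w)-\nabla F(w)(v-w)$ to accuracy $s_{k-1}/16$.
2. Let $G'$ be $G$ plus an estimate of $\nabla F(v)-\nabla F(w)$ to accuracy $\gamma_k$.
3. Run the child $\mathrm{Search}_{k-1}(v,\,y+o+E,\,G')$.
4. If the child stops, store it under the label $o$ and pass to the next $o$, keeping $v$.
5. If the child advances, move $v$ to its output. If $n$ children have now advanced in total, **advance** to $v$. Otherwise return to step 1 with the same $o$.

If $\mathcal O_k$ is exhausted, **stop**.

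**Algorithm 2: Main loop and recovery.** Start at $w=0$. Repeat the following at most $\lfloor1/\epsilon\rfloor+1$ times.

1. Estimate $F(w)$ by $y$ to accuracy $s_K/2$, and $\nabla F(w)$ by $G$ to accuracy $\gamma_K$.
2. Run $\mathrm{Search}_K(w,y,G)$. If it advances, move $w$ to its output. If it stops, apply recovery to it and terminate.

*Recovery* of a stopped search at level 0 outputs its stored pair. At level $k\ge1$, let $(w,y,G)$ be the input of that search. Estimate $F(w)$ by $\hat y$ to accuracy $s_0/16$, choose $o\in\mathcal O_k$ minimizing $|y-\hat y+o|_*$, and apply recovery to the child stored under $o$.

### 4.1 Comparison to DA-MAML

DA-MAML updates $p$ slowly and is analyzed through regret. Its guarantee bounds $\max_{p'}\mathbb E\,\phi(w,p')-\mathbb E\,\phi(w,p)$. Since the maximum is outside the expectation, this does not imply the second condition in (2) for the returned pair. Algorithm 2 satisfies (2) itself.

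Variance-reduced prox-linear methods keep accurate loss estimates along their entire path. Algorithm 2 makes only $K$ measurements of $F$ at accuracy of order $\delta$ beyond its coarse outer estimates. Its constants grow exponentially with $m$, and we do not propose it as a practical replacement for DA-MAML.

## 5 Theoretical Results

All proofs are in the appendices. We normalize the problem constants to one. Dividing the losses by a constant achieves this and changes $\epsilon$ and $\delta$ by that constant.

**Assumption 1 (Bounded variance).** Each $F_i$ has a 1-Lipschitz gradient, and $\Phi(0)-\inf\Phi\le1$. The estimates $\hat F_i$ and $\hat G_i$ are unbiased, with $\mathbb E|\hat F_i-F_i|^2\le1$ and $\mathbb E\|\hat G_i-\nabla F_i\|^2\le1$ at every point.

**Assumption 2 (Mean-square smoothness).** For all $i,v,w$, we have $\mathbb E\|\hat G_i(v,\xi)-\hat G_i(w,\xi)\|^2\le\|v-w\|^2$.

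The hypotheses of Collins et al. [2020] imply both assumptions.

**Lemma 1.** *Suppose that each $f_i$ is $L$-Lipschitz with $|f_i|\le B_0$, and that each $\hat f_i(\cdot,\theta)$ is twice differentiable and $M$-smooth. Suppose that its values and gradients are unbiased with variances at most $\sigma^2$ and $\sigma_R^2$, and that $\mathbb E\|\nabla^2\hat f_i(v,\theta)-\nabla^2\hat f_i(w,\theta)\|^2\le H^2\|v-w\|^2$. Then, for any $\alpha\ge0$, the oracle (4) satisfies Assumptions 1 and 2 after division by a constant depending only on these parameters.*

**Lemma 2.** *Under Assumptions 1 and 2, let $\|v-w\|\le D$. Each quantity below can be estimated to accuracy $a$, with failure probability $\nu\le1/2$, using $O((1+V/a^2)\log(1/\nu))$ calls.*

| Quantity | $V$ |
|---|---|
| $F(w)$ or $\nabla F(w)$ | $1$ |
| $F(v)-F(w)$ | $D^2+D^4$ |
| $\nabla F(v)-\nabla F(w)$ | $D^2$ |
| $F(v)-F(w)-\nabla F(w)(v-w)$ | $D^4$ |

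*The first two rows need only Assumption 1 and one point per call.*

### 5.1 Upper bound

The next proposition is the basis of the method. An advance makes progress for the guessed objective even if the guess is wrong. A stop under a good guess contains a solution.

**Proposition 1.** *Let $\epsilon^2\le\delta\le\epsilon\le1/2$, and let each $F_i$ be 1-smooth. Consider $\mathrm{Search}_k(w,y,G)$, where $G$ has accuracy $\gamma_k$ and all later estimates meet their stated accuracies. Put $c=y-F(w)$.*

1. *If the search advances to $w'$, then $\|w'-w\|\le D_k$ and $\Phi_c(w')\le\Phi_c(w)-P_k$.*
2. *If it stops and $|c|_*\le s_k$, then recovery outputs an $(\epsilon,\delta)$-stationary point.*

Reducing $\delta$ below $\epsilon^2$ requires only a local convex problem.

**Lemma 3.** *Let Assumption 1 hold, with $\delta\le\epsilon^2\le1/4$, and put $\epsilon'=\epsilon/12$. From an $(\epsilon',\epsilon'^2)$-stationary point, one can compute an $(\epsilon,\delta)$-stationary point with probability at least $19/20$ using $O(\delta^{-2}\log^2(1/\delta))$ calls.*

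**Theorem 1.** *Fix $m\ge2$, let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1/2]$. An $(\epsilon,\delta)$-stationary point can be found with probability at least $9/10$ using at most*

$$C\delta^{-2}\log^2\frac1{\epsilon\delta}\;+\;e^{C\sqrt{\log(1/\epsilon)}}\,\epsilon^{-3}(\epsilon/\bar\delta)^{\kappa_m}$$

*oracle calls.*

### 5.2 Lower bound

Our hard instance has about $1/\epsilon$ stages. Each stage hides its descent direction inside one of $B^{m-1}$ small regions. The right region is the one in which the task losses are equal. An algorithm must either locate it from noisy losses or search for it.

**Proposition 2.** *There are constants $c_0>0$ and $C_*\ge1$ with the following property. Let $r\in\{0,m-1\}$, let $B\ge1$ be an integer, and suppose that*

$$0<\eta\le\rho,\qquad B\rho\le c_0,\qquad\eta^2\le\pi\le1.$$

*There is a distribution over instances in dimension $\mathrm{poly}(1/\eta)$, with $\hat G_i=\nabla\hat F_i$, such that:*

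1. *After division by $C_*$, every instance satisfies Assumption 1. It also satisfies Assumption 2 if $\pi\ge(\eta/\rho)^2$.*
2. *Consider any algorithm making at most $C^{-1}\eta^{-1}\min\{B^r/\pi,\,(\eta\rho B)^{-2}\}$ calls. With probability at least $4/5$, no point within distance $1/2$ of its output belongs to an $(\eta/4,\eta\rho)$-stationary pair of the undivided instance.*

*When $r=0$, part 2 holds with any tolerance in place of $\eta\rho$.*

**Theorem 2.** *Fix $m\ge2$. For all sufficiently small $\epsilon$ and $\delta$, the complexity of finding an $(\epsilon,\delta)$-stationary point under Assumptions 1 and 2 is $\Omega(\mathcal N_m(\epsilon,\delta))$.*

The lower bound is for the class defined by Assumptions 1 and 2. Its instances have the form (4) with $\alpha=0$, and they are not globally bounded. We do not claim a lower bound for the smaller class in Lemma 1.

### 5.3 Bounded variance and Moreau stationarity

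**Theorem 3.** *Fix $m\ge2$. Under Assumption 1 alone, the complexity of finding an $(\epsilon,\epsilon^2)$-stationary point is $\epsilon^{-\max\{4,\,5-4/(m+1)\}+o(1)}$ as $\epsilon\to0$. The upper bound uses one point per call.*

Let $\mathcal M(w)=\min_v\{\Phi(v)+\|v-w\|^2\}$ be the Moreau envelope of $\Phi$. The condition $\|\nabla\mathcal M(w)\|\le\epsilon$ is the standard stationarity criterion for weakly convex functions [Davis and Drusvyatskiy, 2019].

**Corollary 1.** *Fix $m\ge2$. The complexity of finding $w$ with $\|\nabla\mathcal M(w)\|\le\epsilon$ is*

$$\epsilon^{-\max\{4,\,5-8/(m+1)\}+o(1)}\quad\text{under Assumptions 1 and 2},$$

$$\epsilon^{-\max\{4,\,5-4/(m+1)\}+o(1)}\quad\text{under Assumption 1 alone}.$$

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Unbiasedness follows as in Lemma 1 of Collins et al. [2020]. The initial gap is at most $2B_0$, and $\mathbb E\hat F_i^2\le B_0^2+\sigma^2$. With $w^+=w-\alpha\nabla\hat f_i(w,\theta)$,

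$$\hat G_i(w,\xi)=\big(I-\alpha\nabla^2\hat f_i(w,\theta)\big)\nabla\hat f_i(w^+,\theta').$$

Given $\theta$, the last factor has second moment at most $L^2+\sigma_R^2$. Hence $\mathbb E\|\hat G_i\|^2\le(1+\alpha M)^2(L^2+\sigma_R^2)$. Also,

$$\|\hat G_i(v,\xi)-\hat G_i(w,\xi)\|\le M(1+\alpha M)^2\|v-w\|+\alpha\|\nabla^2\hat f_i(v,\theta)-\nabla^2\hat f_i(w,\theta)\|\,\|\nabla\hat f_i(w^+,\theta')\|.$$

Conditioning on $\theta$ again gives the mean-square smoothness constant $M(1+\alpha M)^2+\alpha H\sqrt{L^2+\sigma_R^2}$. By Jensen's inequality, $F_i$ is smooth with the same constant. ∎

*Proof of Lemma 2.* Consider a Hilbert-space random variable with variance at most $V$. The geometric median of means estimates its mean to accuracy $a$, with failure probability $\nu$, from $O((1+V/a^2)\log(1/\nu))$ copies [Minsker, 2015]. We apply this to each task and take a union bound.

Rows 1 and 3 follow directly from the assumptions. For the others, draw $x$ uniformly from the segment $[w,v]$. The variable $\langle\hat G_i(x,\xi),v-w\rangle$ has mean $F_i(v)-F_i(w)$ and variance at most $D^2+D^4$. The variable $\langle\hat G_i(x,\xi)-\hat G_i(w,\xi),v-w\rangle$ has the mean required in row 4 and second moment at most $D^4$. ∎

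## B Proof of Proposition 1

Since $n\ge2b$ and $\delta\ge\epsilon^2$, the parameters satisfy

$$\frac{3b\delta}{\epsilon}\le D_0\le\frac{4b\delta}{\epsilon},\qquad D_0h\le\frac\delta8,\qquad\gamma_0\le\frac h4,\qquad2\gamma_k\le\gamma_{k-1},\qquad P_k\ge6s_{k+1}.\tag{5}$$

**Level 0.** The matrix $G_t$ is $G_0$ plus at most $\ell$ estimated differences. Each of its rows therefore has error at most $h/2$. By smoothness, each step adds at most $h\cdot h/2+h^2/2=h^2$ to the error in the tracked values. Thus

$$\|y_t-F(w_t)-c\|_\infty\le th^2\le D_0h\le\delta/8.\tag{6}$$

Suppose the search advances. Every step lowered $\max_iy_{t,i}$ by at least $h\epsilon/2$, and $\max_iy_{0,i}=\Phi_c(w)$. By (6),

$$\Phi_c(w_S)\le\Phi_c(w)-D_0\epsilon/2+D_0h\le\Phi_c(w)-P_0.$$

The distance travelled is at most $Sh=D_0$.

Suppose instead that it stops at step $t$. Since $V_t=\langle p_t,y_t\rangle-h\|G_t^\top p_t\|$, the stopping rule gives

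$$\big(\max_iy_{t,i}-\langle p_t,y_t\rangle\big)+h\|G_t^\top p_t\|\le h\epsilon/2.$$

Both terms are nonnegative. Hence $\|\nabla_w\phi(w_t,p_t)\|\le\epsilon/2+h/2\le\epsilon$.

The map $y\mapsto\max_iy_i-\langle p_t,y\rangle$ is 2-Lipschitz in the maximum norm, and is unchanged when a constant is added to every coordinate. If $|c|_*\le s_0=\delta/8$, then (6) gives

$$\Phi(w_t)-\phi(w_t,p_t)\le h\epsilon/2+2(\delta/8+\delta/8)\le\delta.$$

**Level $k\ge1$.** Assume the proposition at level $k-1$. At most $n$ children advance, so $\|v-w\|\le nD_{k-1}=D_k$ throughout. Each $G'$ has error at most $2\gamma_k\le\gamma_{k-1}$, as the induction hypothesis requires.

Put $e=E-(F(v)-F(w))$. Then

$$\|e\|_\infty\le\gamma_kD_k+s_{k-1}/16=s_{k-1}/8.$$

The offset of the child is $y+o+E-F(v)=c+o+e$.

For part 1, note that $\|o+e\|_\infty\le\frac32s_k$. An advancing child lowers $\Phi_{c+o+e}$ by $P_{k-1}$. By (5), it therefore lowers $\Phi_c$ by at least $P_{k-1}-3s_k\ge P_{k-1}/2$. Stopped children do not move $v$. After $n$ advances, the total decrease is at least $nP_{k-1}/2=P_k$.

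For part 2, a stopped search has stored one stopped child for every $o\in\mathcal O_k$. Since $|c|_*\le s_k$, some grid point has $|c+o|_*\le s_{k-1}/2$. Recovery knows $c$ up to error $s_0/8$ in $|\cdot|_*$, so its choice satisfies

$$|c+o|_*\le s_{k-1}/2+s_0/4\le3s_{k-1}/4.$$

Every child has $|e|_*\le s_{k-1}/4$. The offset of the selected child thus has seminorm at most $s_{k-1}$, and the induction hypothesis applies. ∎

## C Proof of Lemma 3

Let $(w,p^0)$ be the given pair. Set $H_i(v)=F_i(v)+\|v-w\|^2$ and $H=\max_iH_i$. Each $H_i$ is 1-strongly convex and 3-smooth. Averaging with the weights $p^0$ gives

$$H(v)\ge H(w)-\epsilon'^2-\epsilon'\|v-w\|+\tfrac12\|v-w\|^2.$$

Consequently $H(w)-\min H\le\frac32\epsilon'^2$, and

$$H(v)\le H(w)\quad\Longrightarrow\quad\|v-w\|\le3\epsilon'.\tag{7}$$

Put $a=\delta/400$ and start at $v=w$. Estimate the values $H_i(v)$ by $y$ to accuracy $a$, and their gradients by $G$ to accuracy $\sqrt a$. Let $(u,p)$ be a saddle point of $\langle p,y+Gu\rangle+2\|u\|^2$. Its value is $\max_iy_i-\Gamma$, where

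$$\Gamma=\max_iy_i-\langle p,y\rangle+\|G^\top p\|^2/8.$$

If $\Gamma\le5a$, output $(v,p)$. Otherwise replace $v$ by $v+u$ and repeat.

Assume the estimates are accurate. Smoothness and $\sqrt a\|u\|\le(a+\|u\|^2)/2$ give

$$H(v+u)\le H(v)-\Gamma+\tfrac52a.$$

The definition of $\Gamma$ gives

$$H(v)-\sum_ip_iH_i(v)\le\Gamma+2a,\qquad\Big\|\sum_ip_i\nabla H_i(v)\Big\|^2\le16\Gamma+2a.\tag{8}$$

By strong convexity, (8) implies $H(v)-\min H\le9\Gamma+3a$. Every step that is taken therefore lowers $H$ by at least $\max\{\frac52a,\,(H(v)-\min H)/20\}$. The procedure ends within $O(\log(1/\delta))$ steps, and we cap it at that number.

At the output, (8) shows that $\Phi(v)-\phi(v,p)\le7a\le\delta$. By (7) and (8),

$$\|\nabla_w\phi(v,p)\|\le\sqrt{82a}+6\epsilon'\le\epsilon.$$

Lemma 2 and a union bound give the stated cost and probability. ∎

## D Proof of Theorem 1

First let $\epsilon^2\le\delta\le\epsilon$. Write $X\lesssim Y$ for $X\le e^{C\sqrt{\log(1/\epsilon)}}Y$. Since $B\le1/\epsilon$, we have $K=O(\sqrt{\log(1/\epsilon)})$. This notation therefore absorbs fixed powers of $b$, of $2^K$, and of $\log(1/\epsilon)$.

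A search has at most $(2b+1)^r+n\le A:=(4b)^r$ children. This bound and the distance bounds hold whether or not the estimates are accurate. The total number of estimates is thus at most $\mathrm{poly}(1/\epsilon)$. Choose $\nu=1/\mathrm{poly}(1/\epsilon)$ so that all of them are accurate with probability at least $19/20$.

**Correctness.** Each top-level offset has $\|c\|_\infty\le s_K/2$, and so $|c|_*\le s_K$. Also $(n/2)^K\ge B^{(r+2)/4}=\epsilon/\delta$. By Proposition 1 and (5), a top-level advance lowers $\Phi$ by at least

$$P_K-s_K\ge\frac{P_K}2=\frac{P_0}2\Big(\frac n2\Big)^K\ge\frac{3b\epsilon}8\ge\epsilon.$$

There can be at most $\lfloor1/\epsilon\rfloor$ such advances. Some top-level search therefore stops, and recovery returns an $(\epsilon,\delta)$-stationary point.

**Cost.** Put $g=(\delta/\epsilon^2)^2\ge1$, and let $W_k$ bound the number of calls in a level-$k$ search.

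At level 0, at most $S/2^j$ of the estimated differences span $2^j$ steps. Each of these costs $O(\ell^24^j\log(1/\nu))$ calls. Summing over $2^j\le S$ gives $W_0\lesssim S^2\lesssim g$.

At level $k\ge1$, Lemma 2 bounds the cost of the two estimates preceding each child by

$$\lesssim\frac{D_k^4}{s_k^2}=\frac{D_0^4}{s_0^2}\Big(\frac{n^4}{b^2}\Big)^k\lesssim g(16b^r)^k\le gA^k.$$

A top-level search contains at most $A^{K-k+1}$ searches of level $k-1$. Summing over the levels gives

$$W_K\lesssim gA^K\lesssim gB^r=(\delta B)^{-2},$$

where we used $B^{r+2}=(\epsilon/\delta)^4$.

Next, $D_K\lesssim(\delta/\epsilon)B^{(r+2)/4}=1$ and $s_K\ge B\delta/8$. The two estimates in step 1 of Algorithm 2 thus also cost $\lesssim(\delta B)^{-2}$. The whole main loop costs

$$\lesssim\epsilon^{-1}(\delta B)^{-2}=\epsilon^{-3}(\epsilon/\delta)^{2-8/(r+2)}=\epsilon^{-3}(\epsilon/\delta)^{\kappa_m}.$$

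Recovery runs once and costs $O(K\delta^{-2}\log(1/\nu))$.

**Other values of $\delta$.** If $\delta>\epsilon$, run the method with $\delta=\epsilon$. If $\delta<\epsilon^2$, run it with targets $(\epsilon',\epsilon'^2)$, where $\epsilon'=\epsilon/12$, and then apply Lemma 3. ∎

## E Proof of Proposition 2

We give the proof for $r=m-1$. For $r=0$, delete the variable $x$, set $a_i=0$, and replace the factor involving $x$ in $Z$ below by one. All tasks are then identical, and the argument never uses the second condition in (2).

### E.1 Construction

Fix a nondecreasing $C^\infty$ function $\psi$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Put $\bar\psi=1-\psi$. Fix a $C^\infty$ function $\chi$ supported in $[-10,10]$, with $\chi'=1$ on $[-2,2]$ and $\chi'\ge-1/2$ everywhere. Take $c_0\le1/40$ and define

$$Q(t)=\int_{-\infty}^t\psi\Big(\frac{|u|}{2\rho}\Big)\bar\psi\Big(\frac{|u|}2\Big)du,\qquad N(t)=\int_0^{-t}\psi(u)\,du.$$

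Then $0\le Q\le4$ and $0\le N(t)\le|t|$. Both functions are constant on $[-\rho,\rho]$. Moreover,

$$N'-Q'\le0\ \text{ everywhere},\qquad N'(t)-Q'(t)\le-1\ \text{ if }t\le1\text{ and }|t|\ge2\rho.\tag{9}$$

Let $a_1,\dots,a_m\in\mathbb R^r$ be the unit vertices of a regular simplex centered at zero. They satisfy $\max_i\langle a_i,u\rangle\ge\|u\|/r$.

Set $T=\lceil1/\eta\rceil$. Draw *keys* $q_1,\dots,q_T$ independently and uniformly from $5\rho\{0,\dots,B-1\}^r$. Independently, draw a uniformly random orthonormal system $v_1,\dots,v_T\in\mathbb R^{d'}$. The variable is $w=(x,z)\in\mathbb R^r\times\mathbb R^{d'}$. Write $t_k=\langle v_k,z\rangle$ and $t_0=1$. Define

$$\Pi_0=1,\qquad\Pi_k(t)=\bar\psi\Big(\sum_{j=1}^k\bar\psi(t_j)\Big).$$

Thus $\Pi_k=1$ if $t_1,\dots,t_k\ge1$, and $\Pi_k=0$ if any of them is at most $1/2$. For $\beta\in\mathbb R^T$, set

$$U(t)=\sum_{k=1}^T\big[N(t_k)-\psi(t_{k-1})Q(t_k)\big],\qquad Y_\beta(t)=\sum_{k=1}^T\beta_k(\Pi_{k-1}-\Pi_k),$$

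$$Z(x,t)=\rho\sum_{k=1}^T\Pi_{k-1}(t)\,\bar\psi\Big(\frac{\|x-q_k\|}{2\rho}\Big)\chi\Big(\frac{t_k}\rho\Big).$$

Call the $k$-th summand of $Z$ *gate $k$*. Its support lies in $\{t_j\ge1/2\text{ for }j<k,\ |t_k|\le1/4\}$. Different gates therefore have disjoint supports.

Let $R=C_1\sqrt T$ and $\lambda=C_2\eta$, for constants $C_1,C_2\ge1$ chosen below. We choose $c_0$ after $C_2$, small enough that $\lambda\|q_k\|\le\eta$.

A call to task $i$ draws, independently, $\zeta\sim\mathrm{Bernoulli}(\pi)$ and signs $\xi_k\in\{\pm1\}$ with means $\lambda\langle a_i,q_k\rangle$. It returns values and gradients of

$$\hat F_i(x,z)=\lambda\langle a_i,x\rangle+\frac\eta{16}\|z\|^2+\bar\psi\Big(\frac{\|z\|}{2R}\Big)\Big[\eta U(t)-\frac{\eta\zeta}\pi Z(x,t)-Y_\xi(t)\Big].\tag{10}$$

Put $q(t)=\sum_kq_k(\Pi_{k-1}-\Pi_k)$. For $\|z\|\le R$, the expected loss is

$$F_i=\lambda\langle a_i,x-q(t)\rangle+\frac\eta{16}\|z\|^2+\eta(U-Z).\tag{11}$$

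### E.2 Regularity

We first show that, uniformly in $T$,

$$|Y_\beta|+\|\nabla Y_\beta\|+\|\nabla^2Y_\beta\|\le C\|\beta\|_\infty.\tag{12}$$

The weights $\Pi_{k-1}-\Pi_k$ are nonnegative and sum to at most one, which bounds the value. For the derivatives, put $\Sigma_k=\sum_{j\le k}\bar\psi(t_j)$, $\beta_{T+1}=0$, and

$$A_j^{(l)}=\sum_{k\ge j}(\beta_{k+1}-\beta_k)\bar\psi^{(l)}(\Sigma_k),\qquad l=1,2.$$

Differentiation gives

$$\partial_jY_\beta=\bar\psi'(t_j)A_j^{(1)},\qquad\partial_j\partial_kY_\beta=\mathbf 1_{j=k}\,\bar\psi''(t_j)A_j^{(1)}+\bar\psi'(t_j)\bar\psi'(t_k)A^{(2)}_{\max\{j,k\}}.$$

The sequence $\Sigma_k$ is nondecreasing, and $\bar\psi^{(l)}$ has bounded variation. Summation by parts therefore gives $|A_j^{(l)}|\le C\|\beta\|_\infty$. Also, $A_j^{(l)}=0$ when $\Sigma_j\ge1$.

A nonnegative function with bounded second derivative satisfies $(\bar\psi')^2\le C\bar\psi$. Hence $\sum_{j:\Sigma_j<1}\bar\psi'(t_j)^2\le C$. This bounds the gradient and the Frobenius norm of the second Hessian term. The first Hessian term is diagonal with bounded entries, so (12) follows.

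Each $\Pi_k$ equals $1-Y_\beta$ for a zero-one vector $\beta$, so it obeys the same bounds. Since the gates have disjoint supports,

$$|Z|\le C\rho,\qquad\|\nabla Z\|\le C,\qquad\|\nabla^2Z\|\le C/\rho.$$

The Hessian of $U$ is tridiagonal. For $\|z\|\le2R$,

$$|U|\le4T+2R\sqrt T,\qquad\|\nabla U\|\le C\sqrt T,\qquad\|\nabla^2U\|\le C/\rho.$$

Insert these bounds into (10), and use $\eta\le\rho$ and $\eta T\le2$. We obtain:

- The Hessian of $F_i$ has norm at most $C$.
- The value and gradient variances are at most $C(1+\eta^2/\pi)$.
- At every point, $\mathbb E\|\nabla^2\hat F_i\|^2\le C(1+\eta^2/(\rho^2\pi))$.
- The initial gap is at most $C$, since $\max_i\langle a_i,x\rangle\ge0$ and the expected last term of (10) is bounded.

Integrating the third bound along segments gives mean-square smoothness when $\pi\ge(\eta/\rho)^2$. This proves part 1.

### E.3 Absence of stationary points

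We claim that no pair $(w,p)$ with $\|z\|\ge R$ or $t_T<1$ is $(\eta/4,\eta\rho)$-stationary.

The bounds above give $\|\nabla_zF_i-\eta z/8\|\le C\eta\sqrt T$, with $C$ independent of $C_1$. For large $C_1$, it follows that $\|\nabla_z\phi\|>\eta$ whenever $\|z\|\ge R$.

Now suppose that $\|z\|<R$, that $t_T<1$, and that $(w,p)$ is stationary. Put $\bar a=\sum_ip_ia_i$. By (11), $\nabla_x\phi=\lambda\bar a-\eta\nabla_xZ$. For a sufficiently large $C_2\ge2r$, the gradient condition forces $\|\bar a\|\le1/(2r)$. With $u=x-q(t)$, the second condition in (2) gives

$$\eta\rho\ge\lambda\big(\max_i\langle a_i,u\rangle-\langle\bar a,u\rangle\big)\ge\frac{\lambda\|u\|}{2r}.$$

Thus $\|x-q(t)\|\le\rho$.

Let $k$ be the first index with $t_k<1$. Then $\Pi_{k-1}=\psi(t_{k-1})=1$, and $\partial_kU\le N'(t_k)-Q'(t_k)$. There are two cases.

*Case $t_k<1/2$.* Here $q(t)=q_k$ and $\partial_kq(t)=0$. Since $\|x-q_k\|\le\rho$, we have $\partial_kZ=\chi'(t_k/\rho)$. By (9) and the choice of $\chi$, this gives $\partial_k(U-Z)\le-1/2$.

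*Case $1/2\le t_k<1$.* Here $\partial_kU\le-1$, and gate $k$ vanishes nearby. Any other gate depends on $t_k$ only through its factor $\Pi$, so $|\partial_kZ|\le C\rho$. By (12), $\lambda|\partial_k\langle a_i,q(t)\rangle|\le C\lambda B\rho$. For small $c_0$, these two terms together contribute at most $\eta/2$ to the derivative of (11).

In both cases, the quadratic term contributes $\eta t_k/8\le\eta/8$. Hence $\langle\nabla_z\phi,v_k\rangle\le-3\eta/8$, which contradicts stationarity.

### E.4 Number of calls

Define an idealized oracle that runs in stages, starting at stage 1. In stage $k$, it answers with (10) modified in two ways: it sets $t_j=0$ for $j\ge k$ in $U$ and $Y_\xi$, and it retains only gates $1,\dots,k-1$.

A call is a *hit* if $\zeta=1$ and one of its points has $\|x-q_k\|<2\rho$. On a hit, the oracle also includes gate $k$ in its answer and then passes to stage $k+1$. We follow the run until the algorithm returns its output or stage $T$ ends.

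**Each stage is slow.** Condition on the history at the start of stage $k$, together with $q_j,v_j$ for $j<k$. The key $q_k$ is still uniform. Before a hit, the answers depend on it only through the sign $\xi_k$, whose mean $\mu$ satisfies $|\mu|\le C\eta\rho B$.

To bound the time of the first hit, continue for $\tau$ calls without ever including gate $k$ or changing stage. Compare this process with a reference process in which $\xi_k$ has mean zero. Include the coins $\zeta$ in both transcripts. The relative entropy is at most $\mu^2$ per call. By Pinsker's inequality, for each value of $q_k$ the total variation distance is at most $C\eta\rho B\sqrt\tau$.

The reference transcript is independent of $q_k$. Each queried point is within $2\rho$ of at most one possible key. Therefore

$$\Pr(\text{a hit within }\tau\text{ calls})\le\frac{\tau J\pi}{B^r}+C\eta\rho B\sqrt\tau.$$

Take $\tau_0=C^{-1}\min\{B^r/\pi,(\eta\rho B)^{-2}\}$ with $C$ large. Each stage then lasts at least $\tau_0$ calls with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, all $T$ stages finish within $T\tau_0/4$ calls with probability at most $e^{-T/8}\le1/10$.

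**The two oracles agree.** In the idealized run, a query or output made during stage $k$ is independent of $v_k,\dots,v_T$ given $v_1,\dots,v_{k-1}$. If it has $\|z\|\le2R$, concentration on the sphere gives, for each $j\ge k$,

$$\Pr(|t_j|\ge\rho)\le2\exp\Big(-\frac{(d'-T)\rho^2}{8R^2}\Big).$$

There are at most $\mathrm{poly}(1/\eta)$ such events. For a suitable $d'=\mathrm{poly}(1/\eta)$, none occurs with probability at least $9/10$.

On that event, the idealized answers equal the true ones. For $\|z\|\ge2R$, this holds because the cutoff in (10) vanishes together with its gradient. Otherwise $|t_j|<\rho$ for all $j\ge k$. Then $U$ and $Y_\xi$ agree locally with their truncations, all later gates vanish, and gate $k$ contributes only on a hit.

Thus, with probability at least $4/5$, the true output has $\|z\|\ge2R$ or $|t_T|<\rho$. Every point within distance $1/2$ of it has $\|z\|\ge R$ or $t_T<1$. Section E.3 completes the proof. ∎

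## F Proof of Theorem 2

We bound the terms separately.

**The term $\delta^{-2}$.** In one dimension, take $F_1(x)=2\epsilon(x-q)$, and let every other task equal $-F_1$. Let $q=\pm2\delta/\epsilon$. Gradients are exact. Each call adds a single standard Gaussian to all its returned values. Both assumptions hold for $\delta\le1/4$.

The gradient condition in (2) forces $|2p_1-1|\le1/2$. The second condition then forces $|x-q|\le\delta/\epsilon$. A successful output therefore identifies the sign of $q$. The two instances have relative entropy $32\delta^2$ per call, so Pinsker's inequality gives a lower bound of $\Omega(\delta^{-2})$.

For the remaining bounds, use Proposition 2 with $\eta=4C_*\epsilon$ and divide the losses by $C_*$. An $(\epsilon,\delta)$-stationary point of the divided instance is $(\eta/4,C_*\delta)$-stationary for the original one.

**The term $\epsilon^{-3}$.** Take $r=0$, $B=1$, $\rho=c_0$ and $\pi=(\eta/\rho)^2$. This gives $\Omega(\epsilon^{-3})$ for every $\delta$, as in Arjevani et al. [2023]. It settles the second term of (3) when $m\le3$ or when $\epsilon/\bar\delta$ is bounded by a constant.

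**The remaining case.** Let $m\ge4$ and let $\epsilon/\bar\delta$ exceed a large constant, so that $\delta\le\bar\delta$. Take

$$r=m-1,\qquad\rho=\frac{4C_*\bar\delta}\epsilon,\qquad\pi=\Big(\frac\eta\rho\Big)^2=\frac{\epsilon^4}{\bar\delta^2},\qquad B=\Big\lfloor\frac{c_0}{4C_*}\Big(\frac\epsilon{\bar\delta}\Big)^{4/(m+1)}\Big\rfloor.$$

Then $B\ge1$, $\eta\le\rho$, $B\rho\le c_0$ and $C_*\delta\le\eta\rho$. Both $B^r/\pi$ and $(\eta\rho B)^{-2}$ are of order $\bar\delta^{-2}(\bar\delta/\epsilon)^{8/(m+1)}$. Proposition 2 gives the lower bound

$$\Omega\big(\epsilon^{-1}\bar\delta^{-2}(\bar\delta/\epsilon)^{8/(m+1)}\big)=\Omega\big(\epsilon^{-3}(\epsilon/\bar\delta)^{\kappa_m}\big).\qquad∎$$

## G Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* For the upper bound, run Algorithm 2 with $\delta=\epsilon^2$ and three changes.

1. Set $n=2b^{(r+2)/2}$ and $B=\epsilon^{-2/(r+2)}$.
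2. At level 0, estimate every $G_t$ directly to accuracy $h/2$. No Jacobians are passed between levels.
3. At level $k\ge1$, obtain $E$ by estimating $F(v)-F(w)$ directly to accuracy $s_{k-1}/8$.

Only the first two rows of Lemma 2 are now used. We still have $2b\le n\le2b^r$ and $(n/2)^K\ge\epsilon/\delta$. The errors in $G_t$ and $E$ obey the bounds used in Appendix B. The correctness proof and the bound of $A$ children per search therefore carry over.

A level-0 search costs $\lesssim\epsilon^{-2}$. Since $D_k\le D_K\lesssim1$, an estimate of $E$ at level $k$ costs

$$\lesssim D_k^2/s_k^2\lesssim\epsilon^{-2}(n/b)^{2k}\le\epsilon^{-2}A^k.$$

A top-level search thus costs $\lesssim\epsilon^{-2}B^r=\epsilon^{-4}B^{-2}$, and so does its input estimate. Including recovery, the total is $\lesssim\epsilon^{-5+4/(r+2)}+\epsilon^{-4}$. This is the claimed bound, since $r=\max\{m-1,2\}$.

For the lower bound, the first construction in Appendix F gives $\Omega(\epsilon^{-4})$. For $m\ge4$, apply Proposition 2 with

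$$r=m-1,\qquad\eta=\rho=4C_*\epsilon,\qquad\pi=\eta^2,\qquad B=\lfloor\epsilon^{-2/(m+1)}\rfloor.$$

Its hypotheses hold for small $\epsilon$, and $\eta\rho\ge C_*\epsilon^2$. It gives $\Omega(\epsilon^{-5+4/(m+1)})$. ∎

*Proof of Corollary 1.* Let $\hat w$ attain the minimum defining $\mathcal M(w)$, so that $\nabla\mathcal M(w)=2(w-\hat w)$. If $(w,p)$ is $(\epsilon',\epsilon'^2)$-stationary, then (7) gives $\|\nabla\mathcal M(w)\|\le6\epsilon'$. The upper bounds follow from Theorems 1 and 3.

Conversely, suppose $\|\nabla\mathcal M(w)\|\le\epsilon$. Then $\|w-\hat w\|\le\epsilon/2$, and the optimality condition at $\hat w$ gives a $p$ for which $(\hat w,p)$ is $(\epsilon,0)$-stationary. Proposition 2 excludes such points near the output, so its lower bounds apply. In the first construction of Appendix F, with $\delta=\epsilon^2$, we must have $\hat w=q=\pm2\epsilon$. Hence $w$ still identifies the sign of $q$, and the $\Omega(\epsilon^{-4})$ bound applies as well. ∎
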